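# On Finite-Time Stabilization of Abstract Wave and Heat Equations by Distributed Second-Order Sliding Modes: Well-Posedness and a Sharp Besov Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the twisting and super-twisting laws for the systems $\ddot y+Ay=u+\eta$ and $\dot y+Ay=u+\eta$. Here $A$ is self-adjoint and positive definite on a Hilbert space, the control is fully distributed, and the sign of $y$ is $y/\|y\|$. The closed loops are not monotone, and the existence of solutions was recently left open. We prove existence and give conditions for the state to vanish in finite time. Under the classical gain conditions, twisting is well posed and finite-time stable despite bounded disturbances, and superlinear terms make it fixed-time stable. For a disturbance constant in time and any positive gains, super-twisting settles in finite time if and only if the initially uncompensated disturbance belongs to the Besov space $B^0_{2,1}$ of $A$. On bounded sets of data, large settling times are asymptotic to an explicit norm on this space. If the square root is taken in norm and the gains are suitably large, finite-time convergence persists for disturbances whose derivative is bounded in this space, and the space cannot be enlarged. If the square root is taken pointwise in the heat equation, then for all gains some disturbances with arbitrarily small derivative sustain periodic orbits.

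## I. Introduction

Sliding mode control can cancel an unknown disturbance exactly, in finite time, with little knowledge of the plant. For partial differential equations, one must first show that the discontinuous closed loop has solutions. One must then decide whether finite-time convergence survives the presence of infinitely many modes.

For first-order laws, maximal monotone operators [3] answer both questions. Fenza, Labbadi and Ouzahra [1] obtain well-posedness and finite- or fixed-time stability with feedbacks built on $-\operatorname{sign}(B^*y)$, provided $BB^*$ is coercive. Labbadi, Roman and Chitour [2] treat nonlinear monotone plants and partial stabilization. These laws have two limitations. Coercivity excludes the wave equation, where the force acts only on the velocity and dry friction can stop the motion away from the origin. Moreover, disturbances are rejected by a discontinuous input.

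In finite dimension, Levant's twisting and super-twisting laws [4] remove these limitations; see [5] for Lyapunov functions and [6] for a multivariable version. Orlov, Pisano and Usai [7], [8] introduced distributed versions for the heat and wave equations and studied their asymptotic stability. The resulting closed loops are not monotone. The authors of [2] point out that the existence of solutions has not been established for either law, and they leave it open. We also know of no finite-time convergence theorem for these distributed laws. Related results concern a scalar sliding variable [9] or homogeneous feedbacks constructed from the model [10], [11].

Our contributions, for a positive definite self-adjoint operator and a fully distributed control, are as follows.

1. **Existence.** Both closed loops have global solutions when the relevant sign gain dominates the disturbance (twisting) or its derivative (super-twisting). This answers the question in [2], without any compactness assumption.
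2. **Twisting.** The scalar gain conditions give uniqueness and finite- or fixed-time stability, with constants independent of the operator.
3. **An exact criterion for super-twisting.** For constant disturbances, finite-time convergence is equivalent to a Besov condition, and we find the leading term of the settling time. Thus the finite-dimensional convergence theorem fails for every unbounded operator in our class.
4. **Time-varying disturbances.** With the square root taken in norm and suitable gains, finite-time rejection holds in the same Besov space. With the pointwise square root of [7], [8], even asymptotic rejection fails in that space.

The mechanism behind the third result is that the integrator removes the dyadic frequency blocks of the disturbance essentially one after another, at a fixed speed. The settling time therefore depends on the sum of their norms, whereas the Hilbert norm controls only the sum of their squares.

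Section II states the problem, and Section III recalls the monotone operator theory that we use. Section IV contains the results and Section V their proofs. Section VI treats the wave and heat equations, and Section VII concludes.

*Notations.*

- $\mathcal H$ is a real separable Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.
- $\operatorname{sign}(y)=\{y/\|y\|\}$ for $y\neq0$, and $\operatorname{sign}(0)$ is the closed unit ball.
- $|J|$ is the Lebesgue measure of $J$, and $x^+=\max(x,0)$.
- Positive constants $c,C$ may change from line to line. Bounds on $\eta$ and $\dot\eta$ hold for almost every time.

## II. Problem Statement

We consider
$$\Sigma_1:\quad \ddot y+Ay=u+\eta(t),\qquad (y,\dot y)(0)\in D(A^{1/2})\times\mathcal H,\tag{1}$$
$$\Sigma_2:\quad \dot y+Ay=u+\eta(t),\qquad y(0)=y_0\in\mathcal H.\tag{2}$$

For $\Sigma_1$, the disturbance is measurable with $\|\eta\|\le M$. The *twisting law* is
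$$u\in-k_1\operatorname{sign}(y)-k_2\operatorname{sign}(\dot y)-k_3\big(\|y\|^2y+\|\dot y\|\dot y\big).\tag{3}$$

For $\Sigma_2$, the disturbance is Lipschitz from $[0,\infty)$ to $\mathcal H$. The *super-twisting law* is
$$u=-\phi(y)+v,\qquad \dot v\in-k_2\operatorname{sign}(y)-k_3y,\qquad v(0)\in\mathcal H.\tag{4}$$
In terms of the uncompensated disturbance $w=v+\eta$, its closed loop is
$$\dot y+Ay+\phi(y)=w,\qquad \dot w\in-k_2\operatorname{sign}(y)-k_3y+\dot\eta,\qquad w(0)=w_0.\tag{5}$$
The main examples of $\phi$ are the *norm root* and, on $L^2(\Omega)$, the *pointwise root*:
$$\phi_{\rm n}(y)=k_1\frac{y}{\|y\|^{1/2}},\qquad \phi_{\rm p}(y)(x)=k_1|y(x)|^{1/2}\operatorname{sgn}y(x)+k_0y(x),\tag{6}$$
with $\phi_{\rm n}(0)=0$. Throughout, $k_1,k_2>0$ and $k_0,k_3\ge0$. The laws singled out in [2] are (3) with $k_3=0$ and (4) with $\phi=\phi_{\rm p}$.

A *solution* is a continuous state trajectory satisfying the variation-of-constants formula, with measurable selections of the signs. The *settling time* $T\in[0,\infty]$ is the first time at which the state, $(y,\dot y)$ or $(y,w)$, is zero. If $y$ vanishes on an interval, so does the whole state.

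The following assumptions stand throughout.

**(H1)** $A$ is self-adjoint and $A\ge\lambda_1I$ for some $\lambda_1>0$.

**(H2)** $\phi$ is the gradient of a convex $C^1$ function $\varphi$ with $\varphi(0)=0$. There is $\gamma\in(0,1]$ such that, for every $R>0$, there are $K,\mu>0$ with $\|\phi(y)\|\le K\|y\|^{1/2}$ for $\|y\|\le R$, and
$$\langle A(y-z)+\phi(y)-\phi(z),y-z\rangle\ge\mu\varrho^{-\gamma/2}\|y-z\|^2\tag{7}$$
whenever $y,z\in D(A)$ have norms at most $\varrho\in(0,R]$.

**Remark 1.** Since $\phi_{\rm n}'(y)\ge\frac{k_1}2\|y\|^{-1/2}I$ for $y\ne0$, the norm root satisfies (H2) with $\gamma=1$, $K=k_1$ and $\mu=k_1/2$. The pointwise root is checked in Section VI. A self-adjoint operator that is only bounded below is reduced to (H1) by adding a proportional feedback.

The relevant space of disturbances is $\mathcal B=\{w\in\mathcal H:\|w\|_{\mathcal B}<\infty\}$, where
$$\|w\|_{\mathcal B}=\int_0^\infty\|\Gamma_sw\|\,ds,\qquad \Gamma_s=A^{-1}e^{-sA^{-1}}.\tag{8}$$
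Since $\int_0^\infty\Gamma_s\,ds=I$ strongly, we have $\|w\|\le\|w\|_{\mathcal B}$.

Let $P_j$ be the spectral projection of $A$ on $[2^j,2^{j+1})$. Then
$$\frac1{2e^2}\sum_j\|P_jw\|\le\|w\|_{\mathcal B}\le2\sum_j\|P_jw\|.\tag{9}$$
Indeed, $\|\Gamma_sP_j\|\le2^{-j}e^{-s2^{-j-1}}$, while $\|\Gamma_sw\|\ge2^{-j-1}e^{-2}\|P_jw\|$ for $2^j\le s\le2^{j+1}$.

Thus $\mathcal B$ is the Besov space $B^0_{2,1}$ associated with $A$. It contains $D(A^\alpha)$ for every $\alpha>0$, and it equals $\mathcal H$ exactly when $A$ is bounded. From (9) we also get
$$\|w\|_{\mathcal B}\le C_\alpha\|w\|^{1-\alpha}\|A^{1/2}w\|^\alpha,\qquad 0<\alpha\le1.\tag{10}$$
Norms of the form (8) are classical in maximal $L^1$ regularity [14].

## III. Review on Maximal Monotone Operators and Evolution Equations

**Theorem 1** ([3, Chapters II–III]). *Let $-\mathcal A$ generate a linear contraction semigroup on a Hilbert space. Let $\mathcal N$ be maximal monotone, everywhere defined and bounded on bounded sets. For every initial state and every $f\in L^\infty_{\rm loc}$, the inclusion $\dot X+\mathcal AX+\mathcal NX\ni f$ has a unique solution. Two solutions satisfy*
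$$\|X(t)-\tilde X(t)\|\le\|X(0)-\tilde X(0)\|+\int_0^t\|f-\tilde f\|.\tag{11}$$

In [3] the solution is a uniform limit of strong solutions. Their selections of $\mathcal N$ are bounded, and any weak $L^2$ limit of them is a selection by maximal monotonicity. Hence the limit is a solution in our sense. For any two such solutions, (11) follows from the linear energy inequality and monotonicity.

Put $\Psi(y)=\frac12\|A^{1/2}y\|^2+\varphi(y)$, so that $\partial\Psi=A+\phi$. The regularity theory of subdifferential flows gives the following.

**Theorem 2** ([3, Proposition 3.3, Lemma 3.3, Theorem 3.7]). *Let $w$ be locally Lipschitz and $\dot y+Ay+\phi(y)=w$. Then $y(t)\in D(A)$ for $t>0$. If $y(a)\in D(A)$, then $y$ is locally Lipschitz on $[a,\infty)$, its right derivative $\dot y$ satisfies the equation at every $t\ge a$, and*
$$\|\dot y(t)\|\le\|\dot y(a)\|+\int_a^t\|\dot w\|,\qquad \Psi(y(t))-\Psi(y(a))=\int_a^t\langle w-\dot y,\dot y\rangle.\tag{12}$$

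Set $\|\dot y(0)\|=\infty$ if $y_0\notin D(A)$. Since $A$ is closed, $t\mapsto\|\dot y(t)\|$ is lower semicontinuous. By (12) it is then right-continuous.

## IV. Main Results

### A. Finite- and fixed-time stabilization of $\Sigma_1$

Define the energy
$$E=\tfrac12\|\dot y\|^2+\tfrac12\|A^{1/2}y\|^2+k_1\|y\|+\tfrac{k_3}4\|y\|^4.$$

**Theorem 3 (Well-posedness).** *If $M\le k_2$, the system (1), (3) has a unique global solution for every initial state, and $E$ is nonincreasing.*

**Theorem 4 (Global finite- and fixed-time stability).** *Assume*
$$k_2>M,\qquad k_1>k_2+M.\tag{13}$$
*Then the solution vanishes for $t\ge T$, and $T\le C\sqrt{E(0)}$. If $k_3>0$, then also $T\le C$. The constant depends only on the gains and on $M$.*

### B. Finite-time stabilization of $\Sigma_2$

**Theorem 5 (Well-posedness and asymptotic convergence).** *If $\|\dot\eta\|\le k_2$, then (5) has a global solution for every $(y_0,w_0)\in\mathcal H^2$, and all solutions coincide up to the settling time. In each of the following cases the solution is unique, stays at the origin after reaching it, and satisfies $y(t)\to0$:*

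*(i) $\eta$ is constant in time;*

*(ii) $\phi=\phi_{\rm n}$, $k_3=0$, $k_1\ge4\sqrt{k_2}$ and $\|\dot\eta\|\le k_2/3$.*

The next theorem is our central result.

**Theorem 6 (Exact criterion and settling time).** *Let $\eta$ be constant in time. Then*
$$T<\infty\quad\Longleftrightarrow\quad w_0\in\mathcal B.$$
*More precisely, for every $R>0$ and $\varepsilon\in(0,1)$ there is $C$ such that*
$$(1-\varepsilon)\|w_0\|_{\mathcal B}-C\le k_2T\le(1+\varepsilon)\|w_0\|_{\mathcal B}+C\tag{14}$$
*whenever $\|y_0\|+\|w_0\|\le R$.*

Neither the criterion nor the leading term depends on $y_0$ or $\phi$.

**Theorem 7 (Robust finite-time convergence).**

*(a) Let $\phi=\phi_{\rm n}$, $k_3=0$ and $k_1\ge4\sqrt{k_2}$. There is $C_*\ge3$, depending only on $k_1/\sqrt{k_2}$, with the following property. If $\|\dot\eta\|_{\mathcal B}\le k_2/C_*$ and $(y_0,w_0)\in\mathcal H\times\mathcal B$, then $y(t)=0$ and $u(t)=-\eta(t)$ for all $t\ge T$, where*
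$$T\le C_*\Big(\sqrt{\|y_0\|/k_2}+\|w_0\|_{\mathcal B}/k_2\Big).\tag{15}$$

*(b) Let $\phi$ and the gains be arbitrary, and let $\zeta\in\mathcal H\setminus\mathcal B$ with $\|\zeta\|\le k_2$. If $y_0\ne0$ and $w_0\in\mathcal B$, then the disturbance $\eta(t)=\eta(0)+\min(t,t_*)\zeta$ gives $T=\infty$ for all sufficiently small $t_*>0$.*

By (a), any known bound on $\|\dot\eta\|_{\mathcal B}$ is handled by taking $k_1=4\sqrt{k_2}$ with $k_2$ large, and the control is continuous in time. By (b), no direction can be added to $\mathcal B$. The last theorem shows that (a) fails for the pointwise root.

**Theorem 8 (Persistent oscillations).** *Let $A$ be the Dirichlet operator $-\Delta$ on a nonempty bounded open set $\Omega\subset\mathbb R^n$, and let $\phi=\phi_{\rm p}$. For all gains and every $L>0$, there is a periodic disturbance with $\|\dot\eta\|_{\mathcal B}\le L$ for which (5) has a periodic solution with $\inf_t\|y(t)\|>0$.*

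**Remark 2.** Theorem 8 concerns disturbances restricted only by a bound on $\|\dot\eta\|_{\mathcal B}$, or on $\|\dot\eta\|$. It does not exclude convergence for narrower classes, such as those obeying a pointwise bound in terms of the state.

## V. Proofs

We write $r=\|y\|$. For (5) we normalize $k_2=1$ by dividing $y,w,\eta$ by $k_2$. This preserves (H2) and replaces $k_1$ by $k_1/\sqrt{k_2}$ in (6).

### A. Proof of Theorems 3 and 5

**Step 1: Local existence and uniqueness at a nonzero state.** In both systems, the term that destroys monotonicity is
$$G(y)=-k\,y/\|y\|-G_1(y).$$
Here $(k,G_1)=(k_1,k_3\|y\|^2y)$ for twisting and $(k,G_1)=(1,k_3y)$ for super-twisting.

Replace this term by a given function $b\in L^\infty(0,\tau;\mathcal H)$ with
$$\|b\|_\infty\le\beta:=k+\sup_{\|z\|\le\|y(0)\|+1}\|G_1(z)\|.$$
Theorem 1 provides a solution $y^b$. For twisting, we apply it in $D(A^{1/2})\times\mathcal H$, with the velocity feedback as $\mathcal N$. For super-twisting, we apply it to the first equation of (5), with $w=w_0+\int_0^t(b+\dot\eta)$. In both cases (11) gives
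$$\|y^b(t)-y^{b'}(t)\|\le t^2\|b-b'\|_\infty.$$

We claim that, for small $\tau$ and all such $b$,
$$ct\le\|y^b(t)\|\le\|y(0)\|+1\qquad(0<t\le\tau).$$
If $y(0)\ne0$, this follows from the continuity of $y^0$ and the preceding estimate. If $y(0)=0$, then $y^0(t)/t$ tends to $\dot y(0)$ for twisting. For super-twisting it tends to $w_0$, by the variation-of-constants formula. This limit is nonzero because the initial state is nonzero, which proves the claim.

Since $\big\|z/\|z\|-z'/\|z'\|\big\|\le2\|z-z'\|/\|z\|$, we obtain
$$\|G(y^b(t))-G(y^{b'}(t))\|\le\Big(\frac{2k}{ct}+C\Big)t^2\|b-b'\|_\infty.$$
For small $\tau$, the map $b\mapsto G(y^b)$ is therefore a contraction of the ball of radius $\beta$. Its fixed point gives a solution. Conversely, every solution equals some $y^b$ for a short time, and this $b$ is a fixed point by the claim. Local uniqueness follows.

**Step 2: Continuation.** Every twisting solution satisfies the energy identity of the linear wave equation. Hence
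$$\dot E\le-(k_2-M)\|\dot y\|-k_3\|\dot y\|^3.\tag{16}$$
For super-twisting, $\dot r\le\|w\|$ and $\|\dot w\|\le2+k_3r$.

In both cases the state and the forcing terms are bounded on bounded intervals. The state therefore has a limit at any finite endpoint of its interval of existence. By Step 1, the solution continues uniquely until it reaches the origin. It can then be extended by zero, because the ball $k_2\operatorname{sign}(0)$ contains $\eta$ for twisting and $\dot\eta$ for super-twisting.

For twisting, (16) excludes any other extension. This proves Theorem 3.

**Step 3: Case (i) of Theorem 5.** Let $V_0=r+\frac{k_3}2r^2+\frac12\|w\|^2$. Where $y\neq0$,
$$\dot V_0=-(r^{-1}+k_3)\langle Ay+\phi(y),y\rangle\le-\lambda_1r.\tag{17}$$
Almost everywhere on $\{y=0\}$ we have $\dot y=0$, hence $w=0$ and $\dot V_0=0$. So no solution leaves the origin. Moreover, $r$ is integrable and $\dot r\le\|w\|\le C$, which implies $r\to0$.

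**Step 4: Case (ii).** We adapt the scalar Lyapunov function of [12]. Since $\Psi$ is $\lambda_1$-strongly convex, its conjugate $\Psi^*$ is $C^1$, with gradient $p=(A+\phi)^{-1}w$. Strong convexity also gives
$$V:=\Psi(y)-\langle y,w\rangle+2\Psi^*(w)\ge\tfrac{\lambda_1}2\big(\|y-p\|^2+\|p\|^2\big).$$

Put $D=\|p-y\|$. By (12),
$$\dot V=-\|\dot y\|^2+\langle y,\dot w\rangle+2\langle p-y,\dot w\rangle\le-\|\dot y\|^2-\tfrac23r+\tfrac83D.$$
We have $\dot y=(A+\phi)p-(A+\phi)y$. Integrating the bound of Remark 1 along the segment from $y$ to $p$ yields
$$\|\dot y\|D\ge\frac{k_1}2D^2\int_0^1(r+xD)^{-1/2}dx=k_1D\big(\sqrt{r+D}-\sqrt r\big).$$
As $k_1\ge4$, this gives $D\le\frac12\sqrt r\|\dot y\|+\frac1{16}\|\dot y\|^2$. Therefore
$$\dot V\le-\tfrac56\|\dot y\|^2+\tfrac43\sqrt r\|\dot y\|-\tfrac23r\le-c(\|\dot y\|^2+r).$$
Again no solution leaves the origin. Both $r$ and the derivative of $r^{3/2}$ are integrable on $[1,\infty)$, so $r\to0$. ∎

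### B. Proof of Theorem 4

We use the classical multiplier $\langle y,\dot y\rangle$; see [13] for its use in bounds independent of the initial state. With $c_0=(k_1-k_2-M)/k_1$,
$$\frac d{dt}\langle y,\dot y\rangle=\|\dot y\|^2-\|A^{1/2}y\|^2+\langle u+\eta,y\rangle\le\big(\tfrac32+k_3r\big)\|\dot y\|^2-c_0E.$$
Let $J$ be a compact interval on which $\mathcal E/2\le E\le\mathcal E$, where $\mathcal E>0$. Integration gives
$$\tfrac{c_0}2\mathcal E|J|\le2\sup_Jr\|\dot y\|+\sup_J\big(\tfrac32+k_3r\big)\int_J\|\dot y\|^2.$$

Suppose that $k_3=0$ or $\mathcal E\le1$. We have $r\le\mathcal E/k_1$ and $\|\dot y\|\le\sqrt{2\mathcal E}$, while (16) gives $\int_J\|\dot y\|\le C\mathcal E$. Hence $|J|\le C\sqrt{\mathcal E}$.

Suppose instead that $k_3>0$ and $\mathcal E\ge1$. Then $r\le C\mathcal E^{1/4}$. By (16) and Hölder's inequality, $\int_J\|\dot y\|^2\le C\mathcal E^{2/3}|J|^{1/3}$. Hence
$$|J|\le C\mathcal E^{-1/4}+C\mathcal E^{-1/12}|J|^{1/3},$$
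so $|J|\le C\mathcal E^{-1/8}$.

Summing over $\mathcal E=2^{-j}E(0)$, $j\ge0$, proves both bounds. ∎

### C. Proof of Theorems 6 and 7

We treat two settings together.

- **(I)** The disturbance is constant and $\|y_0\|+\|w_0\|\le R$. We put $L=0$. Constants may depend on $R$, $k_3$, $\lambda_1$ and the constants in (H2).
- **(II)** $\phi=\phi_{\rm n}$, $k_3=0$ and $\|\dot\eta\|_{\mathcal B}\le L\le1/3$. Here $\gamma=1$, and constants depend only on $k_1$.

Assume $(y_0,w_0)\ne0$ and fix $0<\tau<T$. We work on $[0,\tau]$, with constants independent of $\tau$. Put
$$\tau_0=\|y_0\|^{1/2}+\|w_0\|,\qquad \Theta=1\ \text{in (I)},\qquad\Theta=\tau_0+L\tau\ \text{in (II)}.$$
In both settings $\tau_0+\tau_0^\gamma+L\tau\le C\Theta$.

Since $w=0$ almost everywhere on $\{y=0\}$, we have $y\ne0$ almost everywhere on $[0,\tau]$. Thus
$$\dot w=-\kappa\,y/r+\dot\eta,\qquad\kappa=1+k_3r.$$
Using (17) in setting (I), we have $1\le\kappa\le C$ and $\int_0^\tau(\kappa-1)\le C\Theta$. Consequently $2/3\le\|\dot w\|\le\ell$ for a constant $\ell$. In particular, $w\neq0$ almost everywhere.

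Define
$$h=\big(\|\dot y\|^2+2r+k_3r^2\big)^{1/2},\qquad\sigma=\frac{\|\dot y\|}h,\qquad q=\frac1{1-\sigma^2},\qquad g=w-Ay.$$
Since $g=\dot y+\phi(y)$, we have $\|g\|\le Ch$. Also $rq\ge ch^2$ almost everywhere. If $y_0\notin D(A)$, we set $\|g(0)\|=\infty$. The function $h$ is right-continuous, lower semicontinuous and positive, so it has a positive lower bound on $[0,\tau]$.

Steps 1–3 show that $q$ is close to $1$ most of the time. Steps 4–5 show that the high-frequency part of (8) then decreases at nearly unit speed.

**Step 1: Dissipation.** Apply (7) to $y(\cdot+\epsilon)$ and $y$, divide the resulting energy inequality by $\epsilon^2$, and let $\epsilon\downarrow0$. By Theorem 2 and Fatou's lemma, whenever $y(a)\in D(A)$,
$$\tfrac12\|\dot y(t)\|^2+\mu\int_a^tr^{-\gamma/2}\|\dot y\|^2\le\tfrac12\|\dot y(a)\|^2+\int_a^t\langle\dot w,\dot y\rangle.$$
Now $\langle\dot w,\dot y\rangle\le-\kappa\dot r+Lh$ and $r\le h^2$. Hence
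$$\tfrac12h(t)^2+\int_a^t\big(\mu h^{2-\gamma}\sigma^2-Lh\big)$$
is nonincreasing in $t$. So $h$ has locally bounded variation, its singular part is nonpositive, and $\dot h\le L-\mu h^{1-\gamma}\sigma^2$ almost everywhere. Since either $L=0$ or $\gamma=1$,
$$h(t)\le h(a)+L(t-a),\qquad\mu\int_a^t\sigma^2\le\frac{h(a)^\gamma}\gamma+L(t-a).\tag{18}$$

**Step 2: Velocity forces displacement.** We claim that, for $0\le a<t$,
$$4\ell(t-a)\le\|\dot y(t)\|\quad\Longrightarrow\quad\|y(t)-y(a)\|\ge\tfrac12(t-a)\|\dot y(t)\|.\tag{19}$$
This is a variant of the smoothing estimate in [3].

Under the hypothesis, (12) gives $\|\dot y\|\ge\frac34\|\dot y(t)\|$ on $(a,t]$. For $a<t'<t$, convexity of $\Psi$ and (12) give
$$\langle\dot y(t'),y(t)-y(t')\rangle\ge\int_{t'}^t\langle\dot y-w+w(t'),\dot y\rangle\ge\tfrac38(t-t')\|\dot y(t)\|^2.$$
The left side is $-\frac12\frac d{dt'}\|y(t)-y(t')\|^2$. Integration in $t'$ proves (19).

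For $t\le\tau_0$ we have $\|w\|\le C\tau_0$ and $r\le C\tau_0^2$. Taking $a=0$ in (19), and then using (18), we find
$$h(t)\le C\tau_0^2/t\quad(0<t\le\tau_0),\qquad h(t)\le C\tau_0+Lt\quad(t\ge\tau_0).$$
Define $m(t)=\min(h(t),\tau_0+Lt)$. It follows that
$$r\le Cm^2,\qquad\min(\|g\|,\|w\|)\le Cm,\qquad h\le Cm\ \text{ for }t\ge\tau_0.\tag{20}$$
Using $\sigma\le1$ before $\tau_0$ and (18) afterwards, we also get
$$\int_0^\tau\sigma^2\le C\Theta.\tag{21}$$

**Step 3: Time spent near $y=0$.** We first describe a partition that will be used twice. Let $\chi$ be finite and right-continuous on $[a,\tau]$, with a positive lower bound, and with $\chi(t)-Lt$ nonincreasing. Set $t_0=a$ and $\chi_i=\chi(t_i)$. Let $t_{i+1}$ be the first time after $t_i$ at which $\chi\notin(\chi_i/2,2\chi_i)$.

There are no upward jumps, so $\chi_{i+1}\le2\chi_i$. Also $|\chi_{i+1}-\chi_i|\ge\chi_i/2$, and the total variation of $\chi$ is at most $\chi(a)+2L\tau$. We obtain finitely many intervals $J_i=[t_i,t_{i+1})$, the last ending at $\tau$, with
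$$\chi_i/2<\chi<2\chi_i\ \text{ on }J_i,\qquad\sum_i\chi_i\le5(\chi(a)+L\tau).\tag{22}$$

For $0<\epsilon\le1/2$, let $Z=\{q\ge1/\epsilon\}$. On $Z$ we have $r\le\epsilon h^2$ and $\|\dot y\|\ge h/2$. Put $a=\sqrt\epsilon\,\tau_0$ and, if $a<\tau$, apply the partition to $\chi=h$.

Suppose that $t'<t$ lie in $Z\cap J_i$ and $t-t'\le\chi_i/(16\ell)$. Then (19) gives
$$(t-t')\chi_i/8\le r(t)+r(t')\le8\epsilon\chi_i^2.$$
Covering $J_i$ by intervals of length $\chi_i/(16\ell)$, we get $|Z\cap J_i|\le C\epsilon(|J_i|+\chi_i)$. Since $h(a)\le C\tau_0/\sqrt\epsilon$, (22) yields
$$|Z|\le C\sqrt\epsilon\,(\tau+\tau_0).$$
This also holds if $a\ge\tau$. Hence $\int_0^\tau q^{1/4}\le C(\tau+\tau_0)$.

We have $\log q\le C\sigma q^{1/8}$. By (21) and the Cauchy–Schwarz inequality,
$$\int_0^\tau\log q\le C\sqrt{\Theta(\tau+\Theta)}.\tag{23}$$

**Step 4: Transport in frequency.** From now on, $(J_i)$ is the partition for $\chi=m$ and $a=0$, with values $m_i=m(t_i)$. Thus $\sum_im_i\le C\Theta$.

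Fix $\Lambda\ge1$ and put $\theta=\theta_i=\Lambda/m_i$ on $J_i$. Constants that depend on $\Lambda$ are written $C_\Lambda$. For $S>0$, define
$$N_\theta^S(w)=\int_{\min(\theta,S)}^S\|\Gamma_sw\|\,ds,\qquad F_S=\frac{\big(\|e^{-q\theta A^{-1}}y\|-\|e^{-SA^{-1}}y\|\big)^+}{r}\in[0,1].$$

Fix a time at which $y,w\ne0$ and $w$ satisfies its equation. Put $f(s)=\|\Gamma_sw\|>0$ and $\nu_s=\Gamma_sw/f(s)$. The spectral theorem gives $\|\Gamma_s\|\le1/s$ and $\|A^{-1}\Gamma_s\|\le1/s^2$. Since $w=Ay+g$ and $f'(s)=-\langle A^{-1}\Gamma_sw,\nu_s\rangle$,
$$\big|f(s)-\|e^{-sA^{-1}}y\|\big|\le\frac{\|g\|}s,\qquad\big|\langle\Gamma_sy,\nu_s\rangle+f'(s)\big|\le\frac{\|g\|}{s^2}.\tag{24}$$

Inside $J_i$,
$$\frac d{dt}N_\theta^S(w)=\int_{\min(\theta,S)}^S\Big(-\frac\kappa r\langle\Gamma_sy,\nu_s\rangle+\langle\Gamma_s\dot\eta,\nu_s\rangle\Big)ds.$$
The disturbance contributes at most $L$ in absolute value. For $s\le q\theta$ we use $|\langle\Gamma_sy,\nu_s\rangle|\le r/s$, which contributes at most $\kappa\log q$. If $S\le q\theta$, nothing remains and $F_S=0$. Otherwise (24) gives
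$$\Big|\frac1r\int_{q\theta}^S\langle\Gamma_sy,\nu_s\rangle\,ds-F_S\Big|\le\frac{3\|g\|}{rq\theta}\le\frac{Cm_i}{\Lambda h}\le\frac C\Lambda.$$
In all cases, therefore,
$$\Big|\frac d{dt}N_\theta^S(w)+\kappa F_S\Big|\le C\log q+\frac C\Lambda+L.\tag{25}$$

We must also account for the jumps of $\theta$. By (20), at every time,
$$\|\Gamma_sw\|\le Cm^2+Cm\|\Gamma_s\|.\tag{26}$$
Since $m_{i+1}\le2m_i$, the jump of $N_\theta^S(w)$ at $t_{i+1}$ is at most
$$C\Lambda m_{i+1}+Cm_{i+1}\big|\log(m_i/m_{i+1})\big|\le C\Lambda m_i$$
in absolute value. The sum of these bounds is at most $C\Lambda\Theta$.

Integrate (25), add the jumps, and use (23) and the bound on $\int(\kappa-1)$. With $\theta_*$ the last value of $\theta$, we obtain, uniformly in $S$,
$$\Big|N_{\theta_0}^S(w_0)-N_{\theta_*}^S(w(\tau))-\int_0^\tau F_S\Big|\le\frac{C\tau}\Lambda+C_\Lambda\Theta.\tag{27}$$

**Step 5: Low frequencies.** As $S\to\infty$, $F_S$ increases to $F=\|e^{-q\theta A^{-1}}y\|/r$. We claim that
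$$\int_0^\tau(1-F)\le\frac{C\tau}\Lambda+C_\Lambda\Theta.\tag{28}$$

Let $Q=I-e^{-\theta A^{-1}}$, so that $\|Q\|\le1$ and $\|AQ\|\le\theta$. Since $1-e^{-qx}\le q(1-e^{-x})$ for $x\ge0$, we have
$$1-F\le q\|Qy\|/r.$$

On $J=J_i\cap[\tau_0,\tau]$, (20) gives
$$\|Qw\|\le\theta r+\|g\|\le C\Lambda m_i,\qquad r\le Cm_i^2,\qquad\|\dot y\|\le C\sigma m_i.$$
Integrating the identity
$$\frac d{dt}\langle Qy,Qw\rangle=\langle Q\dot y,Qw\rangle-\frac\kappa r\|Qy\|^2+\langle Qy,Q\dot\eta\rangle$$
over $J$, we find
$$\int_J\frac{\|Qy\|^2}r\le C\Lambda m_i^2\Big(m_i+\int_J\sigma+L|J|\Big).$$

Let $\mathcal G=\{t\in[\tau_0,\tau]:\sigma\le1/2\}$. On $\mathcal G\cap J_i$ we have $q\le4/3$ and $r\ge cm_i^2$. Summing over $i$ and using (21) gives
$$\int_{\mathcal G}(1-F)^2\le C\Lambda\big(\Theta+\sqrt{\Theta\tau}\big).$$
By (21), the complement of $\mathcal G$ in $[0,\tau]$ has measure at most $C\Theta$. Now (28) follows from $1-F\le\Lambda^{-1}+\Lambda(1-F)^2$ and Young's inequality.

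**Step 6: Upper bounds.** In (27), use $N_{\theta_*}^S\ge0$ and $N_{\theta_0}^S(w_0)\le\|w_0\|_{\mathcal B}$. Letting $S\to\infty$ and applying (28), we get
$$(1-C/\Lambda)\,\tau\le\|w_0\|_{\mathcal B}+C_\Lambda\Theta\qquad\text{for every }\tau<T.$$

In setting (I), a large $\Lambda$ gives the upper bound in (14).

In setting (II), fix $\Lambda$ with $C/\Lambda\le1/4$ and require $C_\Lambda L\le1/4$. Then $T\le2\|w_0\|_{\mathcal B}+2C_\Lambda\tau_0$. Together with Theorem 5(ii), this proves Theorem 7(a).

**Step 7: Lower bound.** Consider setting (I), and suppose that $T<\infty$. Since $F_S\le1$ and $\|\Gamma_s\|\le1/\lambda_1$, (27) gives
$$N_{\theta_0}^S(w_0)\le\frac S{\lambda_1}\|w(\tau)\|+(1+C/\Lambda)\,\tau+C_\Lambda.$$
Let $\tau\uparrow T$, so that $w(\tau)\to0$, and then let $S\to\infty$. This bounds the part of (8) with $s\ge\theta_0$.

For the remaining part, (26) and $m_0\le\tau_0\le C$ give
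$$\int_0^{\theta_0}\|\Gamma_sw_0\|\,ds\le C\Lambda m_0+Cm_0\Big(1+\log^+\frac\Lambda{\lambda_1m_0}\Big)\le C_\Lambda.$$
Hence $\|w_0\|_{\mathcal B}\le(1+C/\Lambda)T+C_\Lambda$. This completes the proof of Theorem 6.

**Step 8: Proof of Theorem 7(b).** For small $t_*$ we have $r\ge\|y_0\|/2$ on $[0,t_*]$. The variation-of-constants formula gives $\|A^{1/2}y(t)\|\le Ct^{-1/2}$ there. Thus
$$w(t_*)-w_0-t_*\zeta=-\int_0^{t_*}(r^{-1}+k_3)\,y\,dt\in D(A^{1/2})\subset\mathcal B.$$
So $w(t_*)\notin\mathcal B$. The disturbance is constant after $t_*$, and Theorem 6 gives $T=\infty$. ∎

### D. Proof of Theorem 8

The idea is that the pointwise root provides little damping for concentrated profiles.

Rescale two fixed smooth, compactly supported orthonormal functions to a ball of small radius $\delta$ in $\Omega$. We obtain orthonormal functions $\psi_1,\psi_2$ with
$$\|\psi_i\|_{L^{4/3}}\le C\delta^{n/4},\qquad\|A\psi_i\|\le C\delta^{-2}.$$
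Put $\epsilon=\delta^3$ and
$$\bar y(t)=\epsilon^2\big(\cos(t/\epsilon)\psi_1+\sin(t/\epsilon)\psi_2\big),\qquad w=\dot{\bar y}.$$
Then $\|w\|=\epsilon$ and $\dot w=-\bar y/\|\bar y\|$.

For the equation $\dot y+Ay+\phi_{\rm p}(y)=w$, the map $y(0)\mapsto-y(\pi\epsilon)$ is a strict contraction by (H1). Since $\phi_{\rm p}$ is odd, its fixed point gives a solution with $y(t+\pi\epsilon)=-y(t)$.

Let $\operatorname{av}$ denote the average over an interval of length $\pi\epsilon$. Every Lipschitz function $z$ with this antiperiodicity satisfies
$$2\|z(t)\|\le\pi\epsilon\operatorname{av}\|\dot z\|.\tag{29}$$
As $\Psi$ is even, (12) gives $\operatorname{av}\|\dot y\|^2=\operatorname{av}\langle w,\dot y\rangle$. Hence $\operatorname{av}\|\dot y\|^2\le\epsilon^2$. By (29) and (12), $r\le2\epsilon^2$ and $\|\dot y\|\le5\epsilon$ at all times.

Using $\||y|^{1/2}\|_{L^4}=r^{1/2}$, we obtain
$$\operatorname{av}\|\dot y-w\|^2=\operatorname{av}\langle w,Ay+\phi_{\rm p}(y)\rangle\le C\epsilon^3\delta^{-2}+C\epsilon^2\delta^{n/4}\le C\epsilon^2\delta^{1/4}.$$
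Then (29) gives $\|y-\bar y\|\le C\epsilon^2\delta^{1/8}$. In particular, $r\ge\epsilon^2/2$ for small $\delta$.

Define
$$d=\frac y{\|y\|}-\frac{\bar y}{\|\bar y\|}+k_3y,\qquad\eta(t)=\int_0^td.$$
The function $d$ is antiperiodic, so $\eta$ is periodic. By construction, $(y,w)$ solves (5), and $\|d\|\le C\delta^{1/8}$.

Finally, $\|A^{1/2}y\|^2\le\langle w-\dot y,y\rangle\le C\epsilon^3$, so $\|A^{1/2}d\|\le C\delta^{-3/2}$. Inequality (10) with $\alpha=1/20$ gives $\|d\|_{\mathcal B}\le C\delta^{7/160}$ uniformly in time. It remains to take $\delta$ small. ∎

## VI. Application: Wave and Heat Equations

Let $\Omega\subset\mathbb R^n$ be bounded and open, let $\mathcal H=L^2(\Omega)$, and let $A=-\Delta$ with Dirichlet conditions. Then (H1) holds.

### A. Case 1: The wave equation

Suppose that $\|\eta(t)\|_{L^2}\le M$ and that (13) holds. By Theorems 3 and 4, the inclusion
$$y_{tt}-\Delta y+k_1\operatorname{sign}(y)+k_2\operatorname{sign}(y_t)\ni\eta,$$
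with signs taken in $L^2(\Omega)$, has a unique solution for all data in $H_0^1\times L^2$. Both displacement and velocity vanish after a finite time. With $k_3>0$ in (3), this time has a bound independent of the data, the domain and the dimension.

### B. Case 2: The heat equation

We verify (H2) for $\phi_{\rm p}$. It is the gradient of $\frac23k_1\int|y|^{3/2}+\frac{k_0}2\|y\|^2$, and
$$\big\||y|^{1/2}\big\|\le|\Omega|^{1/4}\|y\|^{1/2}.$$

Let $\mathcal D$ be the left side of (7), and put $\xi=y-z$ and $b=|y|+|z|$. Then
$$\mathcal D\ge\|\nabla\xi\|^2+\frac{k_1}2\int_{\{b>0\}}\xi^2b^{-1/2}.$$
By the Cauchy–Schwarz inequality, $\|\xi\|_{L^1}^2\le C\mathcal D\int b^{1/2}\le C\varrho^{1/2}\mathcal D$. Nash's inequality now gives
$$\|\xi\|^2\le C\|\nabla\xi\|^{\frac{2n}{n+2}}\|\xi\|_{L^1}^{\frac4{n+2}}\le C\varrho^{\frac1{n+2}}\mathcal D.$$
Thus (H2) holds with $\gamma=2/(n+2)$, and Theorems 5 and 6 apply to both roots in (6).

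For an explicit example, take $\Omega=(0,1)$, $v(0)=0$ and the constant disturbance
$$\eta(x)=\sum_{j\ge1}j^{-\alpha}\sin(2^j\pi x),\qquad\alpha>\tfrac12.$$
The eigenvalues $4^j\pi^2$ lie in different dyadic blocks. For either root, all gains and every $y_0\in L^2$, the temperature tends to zero in $L^2$. By (9) and Theorem 6, it is identically zero after a finite time if and only if $\alpha>1$.

A profile of bounded variation on $(0,1)$ has sine coefficients $O(1/j)$ and so belongs to $\mathcal B$. With the norm root, $v(0)=0$ and gains chosen as in Theorem 7(a), any finite combination of such profiles with Lipschitz amplitudes is rejected in finite time.

## VII. Conclusions and Future Work

For a positive definite self-adjoint operator and a fully distributed control, we have constructed solutions of the twisting and super-twisting closed loops. Twisting keeps its finite-time convergence under the scalar gain conditions. For constant disturbances, super-twisting converges in finite time exactly when the uncompensated disturbance lies in $\mathcal B$. For disturbances with derivative bounded in $\mathcal B$, the norm root with suitable gains retains this convergence, whereas the pointwise root admits persistent oscillations.

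We have not treated localized or boundary actuation, non-self-adjoint operators, or laws in which the discontinuous sign itself acts pointwise. It also remains open whether the pointwise root rejects time-varying disturbances under stronger spatial bounds.
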